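\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,enumerate,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\D}{\mathbb D}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\si}{\sigma}
\newcommand{\ns}{\nabla_{\!\sigma}}

\begin{document}

\title[Weak and strong formulations of hypoelliptic MFG]
{On the H\"older Threshold between the Weak and Strong Formulations of
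Hypoelliptic Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider mean-field games on the torus, without common noise, in which
control and noise act along the same H\"ormander vector fields. The running
cost is $|a|^2/2+f(t,x,\mu)$, with $f$ of class $C^\beta$ in $x$, and the
terminal cost is $C^2$. For every real-analytic system of fields we compute a
rational threshold $\beta_*$. If $\beta>\beta_*$ and the initial point lies
outside a closed set of codimension two, every equilibrium of the weak
formulation is strong. If that set is empty, the state is also Malliavin
differentiable. If $0<\beta<\beta_*$, there is a monotone game, with a
time-dependent cost, which from every initial point has a unique weak
equilibrium and no strong one. For fields of constant step $r\ge2$ we have
$\beta_*=1-2/r$. In general $\beta_*$ is not determined by the step: it depends
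on the orders of vanishing of bracket determinants along hypersurfaces.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{Mean-field games}
Let $\si_1,\dots,\si_m$ be smooth vector fields on $\T^d=\R^d/2\pi\Z^d$,
$d\ge2$, and let $\si=[\si_1,\dots,\si_m]$. A representative agent steers the
state
\begin{equation}\label{eq:state}
dX_t=\si(X_t)\alpha_t\,dt+\si(X_t)\circ dW_t,\qquad X_0=x_0,
\end{equation}
where the stochastic integral is that of Stratonovich. Given a continuous flow
$\mu=(\mu_t)_{t\in[0,T]}$ in the space $\cP(\T^d)$ of probability measures, the
agent pays
\begin{equation}\label{eq:cost}
J^\mu(\alpha)=\E\Big[\int_0^T\Big(\frac12|\alpha_t|^2+f(t,X_t,\mu_t)\Big)dt
+g(X_T,\mu_T)\Big].
\end{equation}
There are two standard ways to specify the controls, see \cite{CD,CL}.

\begin{defn}
A \emph{weak control} consists of a filtered probability space, an
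$m$-dimensional Brownian motion $W$ on it, and a progressively measurable
$\alpha$ with $\E\int_0^T|\alpha_t|^2dt<\infty$. The control is \emph{strong}
if $\alpha$ is progressively measurable for the augmented filtration of $W$. A
\emph{weak} (resp.\ \emph{strong}) \emph{equilibrium} is a pair $(\mu,\alpha)$
such that $\alpha$ minimizes $J^\mu$ among weak (resp.\ strong) controls and the
law $\cL(X_t)$ equals $\mu_t$ for all $t$.
\end{defn}

Under our assumptions optimal weak controls are bounded feedbacks. They are
therefore the controls produced by the Girsanov construction of \cite{CL,SS}.

\begin{defn}
A function $F$ on $\T^d\times\cP(\T^d)$ is \emph{monotone} \cite{LL} if
\[\int[F(x,\mu)-F(x,\mu')]\,d(\mu-\mu')(x)\ge0\quad\text{for all }\mu,\mu'.\]
The game is monotone if $g$ and every $f(t,\cdot,\cdot)$ are.
\end{defn}

\subsection{Formulation of the problem and connection with regularization by noise}
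S\'anchez Morgado and Sierra \cite{SS} study the dynamics \eqref{eq:state} with
differentiable costs. They prove classical and Malliavin differentiability for
the decoupled forward-backward system of the weak formulation, and leave the
fully coupled system for future work. For the cost \eqref{eq:cost} that system is
\begin{equation}\label{eq:fbsde}
\begin{cases}
dX_t=-\si(X_t)Z_t\,dt+\si(X_t)\circ dW_t,\\
dY_t=-\big(\frac12|Z_t|^2+f(t,X_t,\cL(X_t))\big)dt+Z_t\cdot dW_t,
\end{cases}
\end{equation}
with $X_0=x_0$ and $Y_T=g(X_T,\cL(X_T))$. Every weak equilibrium solves
\eqref{eq:fbsde} in some filtration. To differentiate it with respect to $W$,
one must first know that it is a function of $W$. We determine how much
regularity of $f$ this requires under H\"ormander's condition.

For elliptic noise the theorem of Zvonkin and Veretennikov \cite{Zv,Ve} makes
every bounded Markov feedback strong. The classical counterexample, due to
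Tsirelson \cite{Ts}, has a drift that depends on the past. For H\"ormander
fields the PDE system of the game has been solved in intrinsic H\"older spaces
\cite{DF,JRWX}. This yields a feedback and the law of the state, but does not
decide whether the feedback can be implemented by a strong control.

Strong solutions of hypoelliptic equations with irregular drift are known for
Kolmogorov chains \cite{CHM}, where the exponents are shown to be sharp for the
method of proof. See also \cite{Kin} for kinetic equations and \cite{Nam} for
Carnot groups. The noises in these works have constant step. In the negative
direction, Hess-Childs and Rowan \cite{HR} construct equations with additive
noise that have a unique weak solution and no strong one. For Brownian noise
their drifts have negative regularity. We take from \cite{HR} the idea of
separating two solutions by a random drift with many scales, using the central
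limit scaling at each scale; see also \cite{CHR}.

Two features distinguish our problem. First, the drift must be an optimal
feedback, hence a horizontal gradient, and the regularity is prescribed on the
cost. Second, the fields may degenerate along hypersurfaces. The state visits
these on a random set of times of measure zero, and yet they can decide the
answer.

The following heuristic explains the exponent. Suppose that, at distance
$\ell^q$ from a hypersurface, Carnot--Carath\'eodory balls of radius $\ell$ have
Euclidean thickness $\ell^R$. A $C^\beta$ cost can change by $\ell^{R\beta}$
from one ball to the next. This creates a feedback of size $\ell^{1+R\beta}$,
which acts for a time $\ell^2$. The state crosses about $\ell^{q-2}$ such balls.
Two agents with the same noise who lie in different balls are thus pushed apart
by $\ell^{3+R\beta}\ell^{(q-2)/2}$. This exceeds $\ell^R$ when
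$\beta<1-(4+q)/(2R)$.

Section \ref{sec:result} states the theorem and gives examples. Section
\ref{sec:review} lists the known facts that we use. Section \ref{sec:prelim}
treats the thickness of balls and the control problem. The two halves of the
theorem are proved in Section \ref{sec:proof}.

\section{Statement of results}\label{sec:result}

We identify vector fields with derivations and write
$\ns F=(\si_1F,\dots,\si_mF)$. For a word $I=(i_1,\dots,i_k)$ put $|I|=k$ and
$\si_I=[\si_{i_1},[\si_{i_2},\dots,\si_{i_k}]]$. The \emph{step} at $x$ is the
least $k$ such that the vectors $\si_I(x)$, $|I|\le k$, span $\R^d$.
H\"ormander's condition says that the step is finite everywhere. We then denote
its maximum by $r$.

For $0<\ell\le1$, let $A(x,\ell)$ be the matrix with columns
$\ell^{|I|}\si_I(x)$, $|I|\le r$, and put
\[\lambda(x,\ell)=\big(\operatorname{tr}\,(AA^T)^{-1}\big)^{-1/2}.\]
Up to a factor $\sqrt d$, this is the least singular value of $A(x,\ell)$. We
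write $a\asymp b$ when $a/b$ lies between two positive constants.

\begin{defn}\label{def:tame}
A point $z$ is \emph{tame} if there are a neighborhood $U$ of $z$, a smooth
$\phi:\T^d\to[-1,1]$ with $\phi(z)=0$ and $\inf_U|\ns\phi|>0$, and a continuous
piecewise affine $R_z:[0,1]\to[1,\infty)$, such that
\begin{equation}\label{eq:tame}
\lambda(x,\ell)\asymp\ell^{R_z(q)}\quad\text{whenever }x\in U,\ 0<\ell<1,\
\max\{|\phi(x)|,\ell\}=\ell^q.
\end{equation}
We denote by $N$ the set of points that are not tame.
\end{defn}

All points of $U$ are then tame, so $N$ is closed. The step is $R_z(1)$ on
$U\cap\{\phi=0\}$ and $R_z(0)$ on the rest of $U$. If these numbers agree, then
$R_z$ is constant. If not, they determine the hypersurface. In both cases $R_z$
depends only on $z$. The threshold is
\begin{equation}\label{eq:threshold}
\beta_*=\max\Big\{0,\ \sup_{z\notin N}\ \max_{0\le q\le1}
\Big(1-\frac{4+q}{2R_z(q)}\Big)\Big\}.
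\end{equation}

\begin{assumption}\label{A1}
The fields are smooth and satisfy H\"ormander's condition, and $N$ is covered by
countably many submanifolds of codimension two.
\end{assumption}

\begin{prop}\label{prop:tame}
Let the fields satisfy H\"ormander's condition.
\begin{enumerate}[(a)]
\item If they are real-analytic, then Assumption \ref{A1} holds and $\beta_*$ is
rational. The functions $R_z$ are given by formula \eqref{eq:newton} below.
\item If they are smooth and the step is $r$ at every point, then $N=\emptyset$
and $\beta_*=\max\{0,1-2/r\}$.
\end{enumerate}
\end{prop}

\begin{assumption}\label{A2}
The functions $f$ and $g$ are jointly continuous, and
\[\sup_{t,\mu}\|f(t,\cdot,\mu)\|_{C^\beta}+\sup_\mu\|g(\cdot,\mu)\|_{C^2}<\infty.\]
H\"older norms always refer to the Euclidean distance.
\end{assumption}

\begin{thm}\label{thm:main}
Let Assumption \ref{A1} hold and let $0<\beta<1$.
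\begin{enumerate}
\item Suppose that $\beta>\beta_*$ and $x_0\notin N$. Then every game satisfying
Assumption \ref{A2} has a strong equilibrium, and its weak and strong equilibria
coincide. If $N=\emptyset$, the state $X_t$ of each equilibrium, lifted to
$\R^d$, belongs to the Malliavin space $\D^{1,p}$ for all $t$ and all $p<\infty$.
\item Suppose that $\beta<\beta_*$. Then there is
$f_0\in C^\beta([0,T]\times\T^d)$, of arbitrarily small norm, with the following
property. For every $x_0\in\T^d$, the game with $f=f_0$ and $g=0$ has a weak
equilibrium, unique in law, and has no strong equilibrium.

Moreover, let $x_0$ be given, and let $F(x,\mu)$ be any monotone coupling that is
continuous and bounded in $C^\beta$. Then the same conclusion holds at $x_0$ for
a game satisfying Assumption \ref{A2} with $f=f_1(t,x)+F(x,\mu)$ and $g=0$.
\end{enumerate}
\end{thm}

\begin{rem}\label{rem:ex}
Here are some values of $\beta_*$. In the first three cases $N=\emptyset$.
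\begin{enumerate}[(i)]
\item For the Grushin fields $\partial_1$ and $(\sin x_1)^k\partial_2$, with
$k\ge2$, we have $\lambda\asymp\ell(\ell+|\sin x_1|)^k$. On the singular lines
$R_z(q)=1+kq$, so $\beta_*=(2k-3)/(2k+2)$. Strong equilibria can thus fail to
exist in dimension two, for a noise that is elliptic almost everywhere.
\item For the Martinet fields $\partial_1$ and
$\cos(\sin x_1)\partial_2+\sin(\sin x_1)\partial_3$, we have
$\lambda\asymp\ell^2(\ell+|\cos x_1|)$ and $\beta_*=1/6$.
\item Take a system of constant step $r\ge3$ that contains $\partial_1$. Add the
fields $(\sin x_1)^k\partial_j$, $1\le j\le d$, where $k\ge r-1$. On
$\{\sin x_1=0\}$ we get $R_z(q)=\min\{r,1+kq\}$, and
\[\beta_*=1-\frac2r-\frac{r-1}{2kr}.\]
The step at each point does not depend on $k$, but $\beta_*$ does.
\item For $\partial_1$, $\partial_2$ and $(\sin^2x_1+\sin^2x_2)^k\partial_3$, the
step is $2k+1$ on four circles, which form $N$. Here $\beta_*=0$ for all $k\ge1$.
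\end{enumerate}
\end{rem}

\begin{rem}
Part (2) remains true if strong controls may also use a $\si$-algebra $\cF_0$
independent of $W$, as in \cite{SS}. Indeed, by Girsanov's theorem an optimal
pair $(X,W)$ is independent of $\cF_0$.
\end{rem}

A change of the unit of time multiplies $\si$ and $f$ by constants and preserves
$\beta_*$. From now on we take $T=1$.

\section{Review}\label{sec:review}

\subsection{Carnot--Carath\'eodory geometry}
Let $\rho$ be the control distance of $\si_1,\dots,\si_m$, with balls
$B_\rho(x,\ell)$. The following facts hold for small $\ell$, uniformly in $x$.
The first two are from \cite{NSW} and the third is from \cite{NS}.
\begin{description}
\item[(B1)] Lebesgue measure is doubling:
$|B_\rho(x,2\ell)|\le C|B_\rho(x,\ell)|$.
\item[(B2)] Each $y\in B_\rho(x,\ell)$ equals
$\exp(\sum_{|I|\le r}a_I\si_I)x$ for some constants $a_I$ with
$|a_I|\le C\ell^{|I|}$.
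\item[(B3)] There is a smooth $\psi:\T^d\to[0,1]$, equal to $1$ on
$B_\rho(x,2\ell)$ and supported in $B_\rho(x,C_0\ell)$, such that
$|\si_{i_1}\cdots\si_{i_p}\psi|\le C_p\ell^{-p}$ for all $p\ge1$.
\end{description}

\subsection{Stochastic flows and Malliavin calculus}
Let $\Phi_t$ be the flow of $dX=\si(X)\circ dB$, where $B$ is a Brownian motion.
Its generator is $\cA=\frac12\sum\si_i^2$ and its semigroup is denoted $P_t$. We
write the equation in It\^o form as $dX=b(X)dt+\si(X)dB$, and we put
\[V_t(y)=(\nabla\Phi_t(y))^{-1}\si(\Phi_t(y)).\]
For $0<t\le1$ we have the following facts.
\begin{description}
\item[(M1)] \cite{Kun} Almost surely the $\Phi_t$ are diffeomorphisms and
\[\Gamma:=\|\Phi-\mathrm{id}\|_{C^{1/3}([0,1];C^2)}
+\|(\nabla\Phi)^{-1}\|_\infty<\infty.\]
The solution of $dX=\si(X)\alpha\,dt+\si(X)\circ dB$ is $\Phi_t(Y_t)$, where
$\dot Y_t=V_t(Y_t)\alpha_t$.
\item[(M2)] \cite{KS} The law of $\Phi_t(x)$ has a positive density. There is an
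integer $\nu\ge1$ such that, for all $p<\infty$, the inverse of
$\int_0^tV_s(x)V_s(x)^Tds$ has $L^p$ norm at most $C_pt^{-\nu}$, uniformly in $x$.
\item[(M3)] \cite{KS,Kus} Let $\mathcal K$ be the class of families $\Psi(t,x)$
of Wiener functionals which, with all their $x$-derivatives, are bounded in every
$\D^{k,p}$ uniformly in $(t,x)$. It contains $1$ and the entries of
$\nabla\Phi_t(x)$. For $\Psi\in\mathcal K$ and $|I|\le r$ there is
$\Psi'\in\mathcal K$ such that, for all smooth $F$,
\[\si_I\,\E[\Psi F(\Phi_t)]=t^{-|I|/2}\,\E[\Psi'F(\Phi_t)].\]
\end{description}
In particular $\|\ns P_tF\|_\infty\le Ct^{-1/2}\|F\|_\infty$. Dynkin's formula,
applied to the function in (B3) at scale $\ell/C_0$, gives
\begin{equation}\label{eq:exit}
\PP\big(\Phi_t(x)\notin B_\rho(x,\ell)\text{ for some }t\le h\big)\le Ch/\ell^2.
\end{equation}

\section{Preliminary results}\label{sec:prelim}

\subsection{Results on the thickness of balls}

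\begin{lem}\label{lem:lambda}\quad
\begin{enumerate}[(a)]
\item We have $\lambda(x,\ell)\asymp\lambda(y,\ell)$ if $\rho(x,y)=O(\ell)$, and
also if $|x-y|\le c\lambda(x,\ell)$ with $c$ small. For $t\le\ell^2$ and $p>0$,
\[P_t\big(\lambda(\cdot,\ell)^{-p}\big)\le C_p\lambda(\cdot,\ell)^{-p}.\]
\item For small $\ell$, the set
$\{y:\rho(x,y)\le(C_0+2)\ell,\ |x-y|\le\eta\}$ has Lebesgue measure at most
$C\eta^{d-1}(\lambda(x,\ell)+\ell\eta)$.
\item If $F=F_0+F_1$, with $F_0$ continuous and $F_1\in C^1$, then
\begin{equation}\label{eq:grad}
|\nabla P_tF|+\sqrt t\,|\nabla\ns P_tF|
\le C\frac{(P_tF_0^2)^{1/2}}{\lambda(\cdot,\sqrt t)}
+C\big(P_t|\nabla F_1|^2\big)^{1/2}.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(a) The derivative of the vector $\si_I$ along $\si_i$ is
$[\si_i,\si_I]+(\nabla\si_i)\si_I$. Brackets of length $r+1$ are smooth
combinations of shorter ones. Hence
\[\si_iA=(\nabla\si_i)A+\ell^{-1}AQ_i,\]
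where the matrices $Q_i$ are bounded in $C^1$ uniformly in $\ell$. Let
$\mathbf m_j$ be the vector of all $j\times j$ minors of $A$. It follows that
$\si_i\mathbf m_j=\ell^{-1}Q_{ij}\mathbf m_j$, with $Q_{ij}$ bounded in $C^1$. The
Cauchy--Binet formula gives
\begin{equation}\label{eq:minors}
\lambda=|\mathbf m_d|/|\mathbf m_{d-1}|.
\end{equation}
Thus $|\si_i\log\lambda|\le C\ell^{-1}$ and $|\si_i^2\log\lambda|\le C\ell^{-2}$.
This proves the first comparison. It also gives
$\cA\lambda^{-p}\le C_p\ell^{-2}\lambda^{-p}$, and Gronwall's lemma yields the
bound on $P_t$. The second comparison holds because the least singular value of
$A$ is Lipschitz in $x$, uniformly in $\ell$.

(b) Write $y=\exp(v)x$ with $v=\sum a_I\si_I$ as in (B2). Since
$|\nabla v|\le C\ell$, we have $|y-x-v(x)|\le C\ell|v(x)|$, and so
$|v(x)|\le2\eta$. Choose a unit vector $e$ with
$|A(x,\ell)^Te|\le C\lambda(x,\ell)$. Then $|e\cdot v(x)|\le C\lambda(x,\ell)$.
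The set therefore lies in the slab
$|e\cdot(y-x)|\le C(\lambda(x,\ell)+\ell\eta)$.

(c) Every smooth function $G$ satisfies
$|\nabla G|\le\lambda(\cdot,\ell)^{-1}\sum_I\ell^{|I|}|\si_IG|$. Apply this with
$\ell=\sqrt t$ to $G=P_tF_0$ and $G=\si_iP_tF_0$. Then (M3) and the
Cauchy--Schwarz inequality give the first term. For $F_1$, write
$\nabla P_tF_1=\E[(\nabla\Phi_t)^T\nabla F_1(\Phi_t)]$ and apply (M3) with
$I=(i)$. The commutator of $\nabla$ and $\si_i$ contributes at most
$C|\nabla P_tF_1|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tame}]
In case (b), compactness gives $\lambda\ge c\ell^r$. A unit vector orthogonal to
the brackets of length less than $r$ gives $\lambda\le C\ell^r$. So every point
is tame, with $R_z\equiv r$.

In case (a), write $|\mathbf m_j|^2=\sum_k\ell^{2k}D_{j,k}(x)$ for $j=d-1,d$,
with $D_{j,k}\ge0$ analytic. Discard the coefficients that vanish identically,
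and let $D$ be the product of the others. Call $z$ \emph{monomial} if near $z$ the
function $D$ is a nonvanishing analytic function times $\phi^n$, where $n\ge0$,
$\phi$ is analytic, $\phi(z)=0$ and $\ns\phi(z)\ne0$.

At such a point $\phi$ is prime in the ring of analytic germs. Hence
$D_{j,k}\asymp\phi^{2n_{j,k}}$ near $z$, with integers $n_{j,k}\ge0$. For
$|\phi(x)|\ge\ell$, formula \eqref{eq:minors} gives \eqref{eq:tame} with
\begin{equation}\label{eq:newton}
R_z(q)=\min_k\,(k+q\,n_{d,k})-\min_k\,(k+q\,n_{d-1,k}).
\end{equation}
If $|\phi(x)|<\ell$ and $\ell$ is small, a horizontal curve of length $O(\ell)$
joins $x$ to $\{|\phi|=\ell\}$, and Lemma \ref{lem:lambda}(a) applies. Thus
monomial points are tame.

Every $z$ with $D(z)\ne0$ is monomial. Suppose that $D$ vanishes to order $n\ge1$
at $z$. Some partial derivative $\phi$ of $D$, of order $n-1$, has $\phi(z)=0$
and $\nabla\phi(z)\ne0$. So $z$ lies on a connected component $\cH$ of
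$\{\phi=0,\nabla\phi\ne0\}$, and there are countably many such hypersurfaces.

Consider the restrictions to $\cH$ of $|\ns\phi|^2$ and of all partial
derivatives of $D$. The first is not identically zero, since otherwise all
brackets would be tangent to $\cH$. For each restriction that is not identically
zero, the argument just given covers its zero set by countably many hypersurfaces
of $\cH$. Suppose $z$ avoids all these zero sets. Then $\ns\phi(z)\ne0$, and the
derivatives of $D$ of order less than $n$ vanish on all of $\cH$. So $\phi^n$
divides $D$, and the quotient is nonzero at $z$ because the order is $n$. Hence
$z$ is monomial, and Assumption \ref{A1} follows.

The hypersurface in Definition \ref{def:tame} contains monomial points, so every
$R_z$ has the form \eqref{eq:newton}. Orders of vanishing are bounded on $\T^d$,
so only finitely many functions $R_z$ occur. For each of them the maximum in
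\eqref{eq:threshold} is attained at $0$, at $1$, or at a rational break point.
\end{proof}

\subsection{Results on the controlled diffusion}

\begin{lem}\label{lem:occ}
Let Assumption \ref{A1} hold and let $X$ solve \eqref{eq:state} with a bounded
weak control.
\begin{enumerate}[(a)]
\item For $U,\phi$ as in Definition \ref{def:tame}, $\theta>0$ and $t_0<t_1$,
\[\E\Big[\int_{t_0}^{t_1}\mathbf 1_{\{X_t\in U,\,|\phi(X_t)|\le\theta\}}dt
\,\Big|\,\cF_{t_0}\Big]\le C\theta\sqrt{t_1-t_0}.\]
The conditional second moment of the integral is at most $C\theta^2(t_1-t_0)$.
\item If $x_0\notin N$, then almost surely $X$ never meets $N$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Apply It\^o's formula to $F(\phi(X_t))$, where
$F''=\mathbf 1_{[-\theta,\theta]}$ and $|F'|\le\theta$, and use
$\inf_U|\ns\phi|>0$. For the second moment, apply the first bound twice.

(b) By Girsanov's theorem we may use the control
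$\alpha^i=\frac12\operatorname{div}\si_i(X)$. This diffusion is reversible for
Lebesgue measure. Start it from the uniform law. The decomposition of
$F(X_t)-F(X_0)$ into a forward and a backward martingale \cite{LZ}, with Doob's
inequality, gives
\[\E\sup_{t\le1}F(X_t)^2\le C\int(F^2+|\ns F|^2)\,dx\le C\|F\|_{H^1}^2\]
for smooth $F$. On a compact piece of a submanifold of codimension two we can
have $F=1$ with $\|F\|_{H^1}$ arbitrarily small. So $N$ is not met from almost
every starting point. From $x_0\notin N$, the process avoids the closed set $N$
for a positive time. It has a density at each positive time, and the Markov
property finishes the proof.
\end{proof}

\subsection{Results on the weak formulation}
Let $G$ be continuous, let $w_1\in C^2$, and put
$w(t)=P_{t_1-t}w_1+\int_t^{t_1}P_{s-t}G(s)\,ds$. Then $w$ and $\ns w$ are
continuous, and along every weak control
\begin{equation}\label{eq:ito}
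dw(t,X_t)=(\alpha_t\cdot\ns w-G)(t,X_t)\,dt+\ns w(t,X_t)\cdot dW_t.
\end{equation}
This is It\^o's formula when the data are smooth. It extends by approximation,
because $w$ and $\ns w$ then converge uniformly.

Fix a flow $\mu$, suppress it from the notation, and let $\Phi_{t,s}$ be the flow
from time $t$ to time $s$. Define
\begin{equation}\label{eq:hopf}
\begin{gathered}
v(t,x)=\E\exp\Big(-\int_t^1f(s,\Phi_{t,s}(x))\,ds-g(\Phi_{t,1}(x))\Big),\\
u=-\log v,\qquad\hat\alpha=-\ns u.
\end{gathered}
\end{equation}
Under Assumption \ref{A2}, $v$ is bounded away from zero and bounded in
$C^\beta$, and
\begin{equation}\label{eq:mild}
v(t)=P_{1-t}e^{-g}-\int_t^1P_{s-t}(fv)(s)\,ds.
\end{equation}
Hence $\hat\alpha$ is bounded and continuous. By Girsanov's theorem,
\begin{equation}\label{eq:closed}
dX_t=\si(X_t)\hat\alpha(t,X_t)\,dt+\si(X_t)\circ dW_t
\end{equation}
has a weak solution from every point, and the law of $(X,W)$ is unique. The next
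statement is standard.

\begin{prop}\label{prop:weak}
Let H\"ormander's condition and Assumption \ref{A2} hold. The infima of $J^\mu$
over weak and over strong controls both equal $u(0,x_0)$. A control attains this
value if and only if $\alpha_t=\hat\alpha(t,X_t)$ almost everywhere. In
particular, every strong equilibrium is a weak one. A weak equilibrium exists,
and it is unique in law if the game is monotone.
\end{prop}

\begin{proof}
Apply \eqref{eq:ito} to $v$ and take logarithms. This gives
\[J^\mu(\alpha)=u(0,x_0)+\frac12\E\int_0^1|\alpha_t-\hat\alpha(t,X_t)|^2dt.\]
Smooth uniform approximations of $\hat\alpha$ define strong controls, so the
claims about $J^\mu$ follow.

By \eqref{eq:hopf} and \eqref{eq:mild}, $\hat\alpha$ is bounded uniformly in
$\mu$ and depends continuously on $\mu$ in the supremum norm. The map sending
$\mu$ to the marginals of \eqref{eq:closed} is therefore continuous. Its values
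are uniformly $1/2$-H\"older in time for the Wasserstein distance, so Schauder's
theorem gives a fixed point.

For two equilibria of a monotone game,
\[[J^\mu(\alpha')-J^\mu(\alpha)]+[J^{\mu'}(\alpha)-J^{\mu'}(\alpha')]\le0.\]
Both brackets are nonnegative. So $\alpha'$ is optimal for $\mu$, and the two
equilibria have the same law.
\end{proof}

At an equilibrium, $Y_t=u(t,X_t)$ and $Z_t=\ns u(t,X_t)$ solve \eqref{eq:fbsde}.

\section{Proof of results}\label{sec:proof}

\subsection{Above the threshold}
Let $\beta>\beta_*$. We use Zvonkin's transformation. As in \cite{KR,Kin}, the
Lipschitz constant of the new diffusion coefficient only needs to be square
integrable along the path. Put
\[\omega(x,\eta)=\eta\int_0^1(\eta+\lambda(x,\ell))^{\beta-1}d\ell,\]
which increases with $\eta$. We say that a bounded continuous $G$ \emph{has
modulus} $\omega$ if
\[|G(t,x)-G(t,x')|\le C\omega(x,|x-x'|).\]
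This class contains the Lipschitz functions, and is stable under composition with
locally Lipschitz maps. On an interval $[t_0,t_1]$ of length $\tau$ we write
\[\cI G(t)=\int_t^{t_1}P_{s-t}G(s)\,ds,\qquad\|G\|_\beta=\sup_t\|G(t)\|_{C^\beta}.\]

\begin{lem}\label{lem:gain}\quad
\begin{enumerate}[(a)]
\item If $G$ is continuous and $\|G\|_\beta<\infty$, then
$\|\ns\cI G\|_\beta\le C\sqrt\tau\|G\|_\beta$, and both $\cI G$ and $\ns\cI G$
have modulus $\omega$.
\item Let $G$ have modulus $\omega$, let $w=\cI G$, and let $K$ be a compact set
disjoint from $N$. There is $\Theta:\T^d\to[1,\infty]$ such that, for $x\in K$
and all $x'$,
\begin{align*}
|w(t,x)-w(t,x')|&\le C\tau^{1/4}|x-x'|,\\
|\ns w(t,x)-\ns w(t,x')|&\le\Theta(x)|x-x'|.
\end{align*}
Moreover, $\E[\int_s^t\Theta(X_{t'})^2dt'\,|\,\cF_s]\le C\sqrt{t-s}$ for every
bounded weak control.
\end{enumerate}
\end{lem}

\begin{proof}
Let $G^\eta$ be the mollification of $G$ in $x$ at scale $\eta$, and put
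$\ell=\sqrt t$.

(a) Let $\eta=|x-x'|$, and let $F$ be either $P_tG$ or $\sqrt t\,\ns P_tG$.
Splitting $G=(G-G^\eta)+G^\eta$ gives $|F(x)-F(x')|\le C\|G\|_\beta\eta^\beta$.
This proves the first assertion.

If $\eta\le c\lambda(x,\ell)$, mollify at scale $\lambda(x,\ell)$ instead. By
\eqref{eq:grad} and Lemma \ref{lem:lambda}(a), we have
$|\nabla F|\le C\|G\|_\beta\lambda(x,\ell)^{\beta-1}$ on the segment $[x,x']$. So
in all cases
\[|F(x)-F(x')|\le C\|G\|_\beta\,\eta\,(\eta+\lambda(x,\ell))^{\beta-1}.\]
Integration against $t^{-1/2}dt=2\,d\ell$ gives the modulus $\omega$.

(b) Now $|G-G^\eta|+\eta|\nabla G^\eta|\le C\omega(\cdot,\eta)$. Fix $x$ and take
$\eta=\lambda(x,\ell)$. For every $y$,
\[\frac{\omega(y,\eta)}\eta\le\ell\eta^{\beta-1}
+\int_\ell^1\lambda(y,\ell')^{\beta-1}d\ell'.\]
By \eqref{eq:grad}, Minkowski's inequality and Lemma \ref{lem:lambda}(a),
\begin{equation}\label{eq:second}
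|\nabla P_tG(x)|+\sqrt t\,|\nabla\ns P_tG(x)|
\le C\ell\lambda(x,\ell)^{\beta-1}
+C\int_\ell^1\lambda(x,\ell')^{\beta-1}d\ell'.
\end{equation}

Cover $K$ by finitely many neighborhoods $U_j$ as in Definition \ref{def:tame}.
We may assume that each is convex in coordinates whose first component is
$\phi_j$. Since $\beta>\beta_*$, there is $\epsilon\in(0,1/2)$ such that the
corresponding functions $R_j$ satisfy $(1-\beta)R_j(q)\le2+q/2-2\epsilon$ on
$[0,1]$. On $U_j$ this gives
\[\lambda(x,\ell)^{\beta-1}\le C\ell^{-2+\epsilon}(\ell+|\phi_j(x)|)^{-1/2+\epsilon}.\]
The right side of \eqref{eq:second} is then at most
$C\ell^{-1+\epsilon}(\ell+|\phi_j(x)|)^{-1/2+\epsilon}$. Hence
\[|\nabla P_tG|\le Ct^{-3/4},\qquad
|\nabla\ns P_tG|\le Ct^{-1+\epsilon/2}|\phi_j|^{-1/2+\epsilon}\quad\text{on }U_j.\]

If $x\in K$ and $|x-x'|$ is small, both points lie in one $U_j$. Integrate the
last two bounds along the coordinate segment, using
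\[\int_0^1|y+sy'|^{-1/2+\epsilon}ds\le C|y|^{-1/2+\epsilon}\qquad(y,y'\in\R),\]
and then integrate in $t$. If $|x-x'|$ is not small, use $|w|\le C\tau$ and
$|\ns w|\le C$. Both inequalities follow, with
\[\Theta=C\Big(1+\sum_j\mathbf 1_{U_j}|\phi_j|^{-1/2+\epsilon}\Big).\]
The last assertion follows by summing Lemma \ref{lem:occ}(a) over dyadic $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
Fix $\mu$. By \eqref{eq:mild} and Lemma \ref{lem:gain}(a), the feedback
$\hat\alpha=\ns v/v$ has modulus $\omega$, and $\|\hat\alpha\|_\beta<\infty$. On
an interval of small length $\tau$, the same lemma shows that the $\R^d$-valued
equation
\[G=\sum_i\hat\alpha^i\,(\si_i+\si_iw),\qquad w=\cI G,\]
is a contraction for $\|\cdot\|_\beta$. It also shows that the solution $G$ has
modulus $\omega$, with a constant independent of $\tau$. Thus Lemma
\ref{lem:gain}(b) applies to $w$.

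Let $X,X'$ solve \eqref{eq:closed} with the same $W$, and lift them to $\R^d$. By
\eqref{eq:ito}, the process $\tilde X_t=X_t+w(t,X_t)$ satisfies
\[d\tilde X_t=b(X_t)\,dt+\sum_i(\si_i+\si_iw)(t,X_t)\,dW^i_t,\]
and similarly for $X'$. Fix a compact $K$ disjoint from $N$, and take $\tau$ so
small that $C\tau^{1/4}\le1/2$. Until $X$ leaves $K$ we have
$|\tilde X-\tilde X'|\asymp|X-X'|$, and for $p\ge1$
\begin{equation}\label{eq:super}
\exp\Big(-C_p\int_{t_0}^t\Theta(X_s)^2ds\Big)|\tilde X_t-\tilde X'_t|^{2p}
\end{equation}
is a nonnegative local supermartingale. The integral is almost surely finite.
Working on successive intervals, we find that two solutions from $x_0$ agree until
$X$ leaves $K$.

Let $K$ increase to $\T^d\setminus N$. Lemma \ref{lem:occ}(b) then gives pathwise
uniqueness. By the Yamada--Watanabe theorem and Proposition \ref{prop:weak}, weak
and strong equilibria exist and coincide.

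Suppose now that $N=\emptyset$, and take $K=\T^d$. By Khasminskii's lemma,
$\int_0^1\Theta(X_s)^2ds$ has all exponential moments. From \eqref{eq:super} and
the Cauchy--Schwarz inequality, the solutions started at any time $s$ satisfy
\[\|X^{s,x}_t-X^{s,x'}_t\|_{L^p}\le C_p|x-x'|.\]
The constant depends on the costs only through the norms in Assumption \ref{A2}.

Mollify $f$ and $g$, keeping $\mu$ fixed. The feedbacks become smooth in $x$ and
converge uniformly to $\hat\alpha$. For them the Malliavin derivative is
$D_sX_t=\nabla_xX_t^{s,x}|_{x=X_s}\si(X_s)$, which is bounded in $L^p$ uniformly
in the mollification. The solutions converge in probability, by pathwise
uniqueness and \cite[Lemma 1.1]{GK}, and hence in $L^p$. By
\cite[Lemma 1.5.3]{Nu}, the limit belongs to $\D^{1,p}$.
\end{proof}

\subsection{A random value function}\label{sec:field}
Let $0<\beta<\beta_*$. We construct $u$ first and obtain the cost from the
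Hamilton--Jacobi--Bellman equation.

Choose a tame point $z$ and $q\in(0,1)$ such that, with $R=R_z(q)$,
\[\epsilon_0:=R(1-\beta)-2-q/2>0.\]
Shrink $U$ so that $\ns\phi(x)\cdot\ns\phi(y)\ge c$ for $x,y\in U$. Take balls
$U_1\Subset U_2\Subset U_3\Subset U$ centered at $z$. With $\nu$ from (M2), put
\[J=30\nu d,\qquad\kappa=\tfrac12\min\{\epsilon_0,1\},\qquad
\gamma=\frac\kappa{4dR}.\]
Fix $\delta\in(0,q)$ such that
\begin{equation}\label{eq:delta}
\delta\,\big(d(2J+5)+2\big)\le\kappa/4.
\end{equation}

The construction has levels $n\ge n_0$, with $n_0$ large. Level $n$ uses the
following parameters, whose index we omit when only one level is involved:
\begin{gather*}
s_n=\big\lfloor\exp((1+\gamma)^n)\big\rfloor^{-1},\qquad
\ell=s^{1/\delta},\qquad\theta=\ell^q,\qquad k=\ell^{R-\kappa},\\
h\in[c_0\ell^2/2,\,c_0\ell^2]\text{ with }s/h\in\mathbb N,\qquad
H=\frac{\theta\sqrt s}h,\qquad a=\frac k{h\sqrt H}.
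\end{gather*}
The small constant $c_0$ is fixed in the proof of Lemma \ref{lem:kick}. Here $a$
will be the size of the feedback, $h$ the duration of one push, $H$ the typical
number of pushes, and $k$ their total effect. Note that
$s_{n+1}\asymp s_n^{1+\gamma}$ and $\ell\ll\theta\ll\sqrt s$, and that
\begin{equation}\label{eq:a}
a\,\ell^{-1-R\beta}\asymp\ell^{\epsilon_0-\kappa-\delta/4}\le\ell^{\kappa/2}.
\end{equation}

\subsubsection*{The blocks}
Mark each point of $s_n\Z$ with probability $n^{-2}$, independently over points
and levels. An interval $[t,t+3s]\subset[0,1/2]$ is a \emph{candidate} of level
$n$ if $t$ is marked and $t-s$, $t-2s$ are not. A candidate is a \emph{block} if
it meets no candidate of a level $j$ with $n_0\le j<n$. Distinct blocks have
disjoint interiors.

We set $u=0$ outside the blocks. Each block has a \emph{pushing phase} $[t,t+2s]$
and a \emph{smoothing phase} $[t+2s,t+3s]$. Fix $\chi\in C_c^\infty(0,1)$ with
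$\chi\ge0$ and $\int\chi=1$. All the random coefficients below are independent of
each other and of the marks.

\subsubsection*{The pushing phase}
Consider the layer
\[\Lambda=\{x\in U_3:\theta\le\phi(x)\le4\theta\}.\]
Let $(y_j)$ be a maximal $\ell$-separated subset of $\Lambda$ for $\rho$, and let
$\psi_j$ be the function in (B3) centered at $y_j$. By (B1) the supports have
bounded overlap. They lie in $U\cap\{\theta/2\le\phi\le5\theta\}$, where
$\lambda(\cdot,\ell)\asymp\ell^R$. Cut the phase into \emph{slots} $[t',t'+h]$. On
each slot take new uniform signs $\xi_j=\pm1$ and set
\[u(t,x)=a\,\chi\Big(\frac{t-t'}h\Big)\sum_j\xi_j\,\psi_j(x)\,(\phi(x)-\phi(y_j)).\]

\subsubsection*{The smoothing phase}
Fix a smooth map $\pi:\T^d\to\R^P$ with the following property. For $x\ne x'$ and
$e\in\R^d$, there is $\zeta\in\R^P$ such that
\begin{equation}\label{eq:pi}
\nabla(\zeta\cdot\pi)(x)=0,\qquad\nabla(\zeta\cdot\pi)(x')=e,\qquad
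|\zeta|\le C|e|/|x-x'|.
\end{equation}
Finitely many cut-off monomials of degree at most two, in local coordinates, form
such a map. For nearby points use $\frac12(y-x)^TQ(y-x)$, with $Q$ symmetric and
$Q(x'-x)=e$. For distant points use a linear function cut off near $x'$.

Put $\tau=s^{7\nu}$ and $\varepsilon=s^{15\nu d}$. Cut the phase into intervals
$[t_i,t_i+\tau]$, take $\zeta_i$ uniform in $[-1,1]^P$, and set
\[u(t,x)=\varepsilon\sum_i\chi\Big(\frac{t-t_i}\tau\Big)\,\zeta_i\cdot\pi(x).\]

\begin{lem}\label{lem:cost}
For every realization, the function
\[f_0=-\partial_tu-\cA u+\tfrac12|\ns u|^2\]
is $\beta$-H\"older in $(t,x)$. Its norm tends to $0$ as $n_0\to\infty$, uniformly
in the realization. The functions $u$, $\partial_tu$, $\ns u$ and $\si_i\si_ju$
are uniformly bounded, and they are the uniform limits of their truncations to
finitely many levels.
\end{lem}

\begin{proof}
The part of $u$ of level $n$ is smooth, and different levels act at different
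times. On a slot, $|\phi-\phi(y_j)|\le C\ell$ on the support of $\psi_j$. Hence
\[|\partial_t^{j}\si_{i_1}\cdots\si_{i_p}u|\le C_{j,p}\,a\ell^{1-p-2j}.\]
As in the proof of Lemma \ref{lem:lambda}(c), one further Euclidean derivative
costs a factor $C\ell^{-R}$. Since $R>2$, we get $|f_0|\le Ca/\ell$ and
$|\nabla_{t,x}f_0|\le Ca\ell^{-1-R}$ on the pushing phases. By \eqref{eq:a} these
phases contribute $O(\ell^{\kappa/2})$ to the $C^\beta$ norm. The smoothing phases
contribute $O(\varepsilon\tau^{-2})=O(s)$ to the $C^1$ norm. All these bounds are
summable in $n$.
\end{proof}

We now couple two solutions. Fix $n_1\ge n_0$, keep only the levels up to $n_1$,
and write $\alpha=-\ns u$ for the resulting smooth feedback. Constants will not
depend on $n_1$. Independently of $u$ and of each other, take a Brownian motion
$B$, a uniform point $X_0$, and $X'_0-X_0$ uniform in the ball of radius
$k_{n_1+1}$. Define
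\begin{equation}\label{eq:pair}
\begin{gathered}
dX_t=\si(X_t)\circ dB_t,\qquad dX'_t=\si(X'_t)\circ dB_t+\si(X'_t)\,dK_t,\\
dK_t=(\alpha(t,X'_t)-\alpha(t,X_t))\,dt.
\end{gathered}
\end{equation}
Both processes solve \eqref{eq:closed}, with feedback $\alpha$ and noise
$W=B-\int\alpha(t,X_t)dt$. The advantage of this choice of probability is that $X$
is independent of $u$.

Let $\cF_t$ be generated by the marks, $X_0$, $X'_0$, the path of $B$ up to $t$,
and the coefficients of the slots and smoothing phases that begin strictly before
$t$. Let $\cG$ be generated by the marks, $X_0$, and the whole path of $B$.

\subsection{The effect of a pushing phase}
A time $t'\in h\Z$ is \emph{cold} for level $n$ if
\[X_{t'}\in\Lambda,\qquad\rho(X_{t'},X'_{t'})\le(C_0+2)\ell,\qquad
|X_{t'}-X'_{t'}|\le k/s.\]
At such times the two processes may see the same signs. We call a block
$[t,t+3s]$
\begin{itemize}
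\item \emph{tested} if $X_{t'}\in U_2$ and $|\phi(X_{t'})|\le\theta$ for some
$t'\in h\Z\cap[t,t+s]$;
\item \emph{successful} if $|X_{t+2s}-X'_{t+2s}|\ge sk$;
\item \emph{cold} if its pushing phase contains at least $sH$ cold times.
\end{itemize}

\begin{lem}\label{lem:kick}
There is $c_1>0$ such that the following holds for large $n$. Suppose a block of
level $n$ is first tested at time $t_*$. Then, conditionally on $\cF_{t_*}$, it is
successful or cold with probability at least $c_1$.
\end{lem}

\begin{proof}
We condition on $\cF_{t_*}$ and work on the rest of the pushing phase, whose
length lies in $[s,2s]$. Put $x=X_{t_*}$ and $e=\ns\phi(x)$, and normalize
$K_{t_*}=0$.

\emph{Step 1: the number of pushes.} Let $H_1$ count the slots that begin with
$X\in\Lambda$. Let $H_2\ge H_1$ count the slots during which $X$ or $X'$ meets the
support of some $\psi_j$. We claim that
\begin{equation}\label{eq:count}
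\E H_1\ge cH,\qquad\E H_2^2\le CH^2.
\end{equation}
Outside an event of probability $O(\ell^p)$ for every $p$, the process $X$ stays
in $U_3$, and both processes move by at most $c\theta$ during each slot. A slot
counted by $H_2$ is then spent entirely in $U\cap\{|\phi|\le6\theta\}$ by one of
the processes. Lemma \ref{lem:occ}(a) gives the second bound.

Outside the same event, $hH_1$ is at least the time that $\phi(X)$ spends in
$[2\theta,3\theta]$. Let $F$ vanish on $(-\infty,2\theta]$, with
$F''=\mathbf 1_{[2\theta,3\theta]}$. Then $|F'|\le\theta$ and
$F(y)\ge\theta(y-3\theta)^+$. Also
\[\phi(X_{t_*+s})=\phi(x)+e\cdot(B_{t_*+s}-B_{t_*})+O_{L^2}(s).\]
Since $|\phi(x)|\le\theta\ll\sqrt s$, we obtain
$\E F(\phi(X_{t_*+s}))\ge c\theta\sqrt s$. By It\^o's formula the mean occupation
time is at least $c\theta\sqrt s-C\theta s$. This proves \eqref{eq:count}.

\emph{Step 2: one push.} Let $\Xi$ be the increment of $K$ over a slot
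$[t',t'+h]$. Then $|\Xi|\le Cah$, and $\Xi=0$ on slots not counted by $H_2$.

Condition on $\cF_{t'}$ and on the signs of this slot. By Girsanov's theorem, the
law of $X'$ on the slot is within $Ca\sqrt h$, in total variation, of the law of
the uncontrolled diffusion from $X'_{t'}$. The latter does not depend on the
signs, and neither does $X$. Since $\alpha$ is linear in the signs,
\begin{equation}\label{eq:bias}
|\E[\Xi\,|\,\cF_{t'}]|\le Ca^2h^{3/2}.
\end{equation}

Suppose that $X_{t'}\in\Lambda$ and $\rho(X_{t'},X'_{t'})>(C_0+2)\ell$. Choose $j$
with $\rho(X_{t'},y_j)\le\ell$. The function $\ns[\psi_j(\phi-\phi(y_j))]$ is
bounded by $C$. It equals $\ns\phi$ on $B_\rho(X_{t'},\ell)$ and vanishes on
$B_\rho(X'_{t'},\ell)$. By \eqref{eq:exit} and the same comparison of laws,
\[\big|\E[\xi_j\,e\cdot\Xi\,|\,\cF_{t'}]\big|
\ge ah\,\big(c-Ch/\ell^2-Ca\sqrt h\big).\]
These constants do not depend on $c_0$. We fix $c_0$ so small that the right side
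is at least $cah/2$ for large $n$. As $\xi_j$ is centered with variance one, we
conclude that on such slots
\begin{equation}\label{eq:var}
\operatorname{Var}(e\cdot\Xi\,|\,\cF_{t'})\ge c\,a^2h^2.
\end{equation}

\emph{Step 3: the sum of the pushes.} Let $M$ be the discrete martingale with
increments $\Xi-\E[\Xi|\cF_{t'}]$. By \eqref{eq:bias}, the conditional means add
up in absolute value to at most
\[Ca^2\sqrt h\,s\le Cka/\sqrt\theta=o(k),\]
because $a\le\ell\le\theta$. Recall that $a^2h^2H=k^2$. Burkholder's inequality
and \eqref{eq:count} give
\begin{equation}\label{eq:L4}
\big\|\sup|M|\big\|_{L^4}+\big\|\sup|K|\big\|_{L^4}\le Ck.
\end{equation}

Lift $\Delta=X'-X$ to $\R^d$ so that $|\Delta_{t_*}|$ is the distance on the
torus. We have
\begin{align*}
d(\Delta-\si(X)K)={}&(b(X')-b(X))\,dt+(\si(X')-\si(X))(dB+dK)\\
&-d(\si(X))\,K.
\end{align*}
Since $\dot K$ is bounded, all coefficients on the right are
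$O(|\Delta|+|K|)$. Doob's inequality, Gronwall's lemma and \eqref{eq:L4} yield
\begin{equation}\label{eq:lin}
\big\|\sup_t|\Delta_t-\Delta_{t_*}-\si(x)K_t|\big\|_{L^2}
\le C\sqrt s\,(|\Delta_{t_*}|+k).
\end{equation}

\emph{Step 4: conclusion.} If $|\Delta_{t_*}|\ge C'k$ with $C'$ large, then
\eqref{eq:L4} and \eqref{eq:lin} show that $\Delta$ changes by at most
$|\Delta_{t_*}|/2$ with probability at least $1/2$. The block is then successful.

Otherwise $\PP(\sup|\Delta|>k/s)\le Cs^2$. Let $p_0$ be the probability that the
block is cold. Let $H_3$ count the slots that begin with $X\in\Lambda$ and
$\rho(X,X')\le(C_0+2)\ell$. By \eqref{eq:count} and the Cauchy--Schwarz inequality,
\[\E H_3\le sH+CH(p_0+s^2)^{1/2}.\]
If $p_0$ exceeds a small constant there is nothing to prove. If not, then
$\E(H_1-H_3)\ge cH$ for large $n$.

Consider $\Upsilon=\nabla\phi(x)\cdot\Delta_{t_*}+e\cdot M_{\rm end}$. By
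\eqref{eq:var} and \eqref{eq:L4}, we have $\E\Upsilon^2\ge ck^2$ and
$\E\Upsilon^4\le Ck^4$. The Paley--Zygmund inequality gives
$\PP(|\Upsilon|\ge ck)\ge c$. By \eqref{eq:lin},
$\nabla\phi(x)\cdot\Delta_{\rm end}-\Upsilon=o(k)$ in $L^2$. Hence
$sk\le|\Delta_{\rm end}|\le k/s$ with probability bounded below.
\end{proof}

\subsection{The effect of a smoothing phase}
We next show that a lower bound on $|X-X'|$ turns into an upper bound on the
density of $X'$, and that this bound persists. This will make cold times rare.
We need the following property of the path of $B$:
\begin{equation}\label{eq:nondeg}
\max_{t\le t'\le t+s}|V_{t'}(y)^Te|\ge s^\nu\quad\text{for all }
t\in s\Z\cap[0,\tfrac12],\ y\in\T^d,\ |e|=1.
\end{equation}
Almost surely it holds for all large $n$. To see this, fix $t$ and $y$, and apply
(M2) to the flow that starts from $\Phi_t(y)$ at time $t$. With probability
$1-O(s^p)$ for every $p$, the least eigenvalue of its matrix over time $s$ is at
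least $s^{\nu+1}$. The maximum in \eqref{eq:nondeg} is then at least
$c(\Gamma)s^{\nu/2}$ for every $e$. Apply the Borel--Cantelli lemma over all $t$
and over a net of points $y$ of mesh $s^{\nu+1}$. The claim follows because $V$ is
Lipschitz in $y$.

\begin{lem}\label{lem:smooth}
Fix $\Gamma_0$, and let $n$ be large in terms of $\Gamma_0$. Consider the
smoothing phase of a block of level $n$, and condition on all the random variables
except its coefficients $(\zeta_i)$. Assume that $\Gamma\le\Gamma_0$, that
\eqref{eq:nondeg} holds, and that $|X-X'|\ge\eta$ at the start of the phase. Then,
at every time $t$ from the end of the phase on, $X'_t$ has a density bounded by
$(\eta s^J)^{-d}$.
\end{lem}

\begin{proof}
Constants may depend on $\Gamma_0$. By (M1), $X'_t=\Phi_t(Y_t)$, where
\begin{equation}\label{eq:ode}
\dot Y_t=V_t(Y_t)\,[\alpha(t,\Phi_t(Y_t))-\alpha(t,X_t)].
\end{equation}
Let $V^i_t$ be the columns of $V_t$. The divergence of this vector field at $y$ is
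\[\sum_i\operatorname{div}V_t^i(y)\,[\alpha^i(t,\Phi_t(y))-\alpha^i(t,X_t)]
-2\cA u(t,\Phi_t(y)).\]
It is bounded by Lemma \ref{lem:cost}. Therefore, between any two times, the
evolution of $X'$ is a diffeomorphism whose Jacobian lies in $[1/C,C]$. After the
phase this diffeomorphism does not depend on $(\zeta_i)$. It is thus enough to
bound the density of the value $Y_{\rm end}$ at the end of the phase.

Let $y$ be the value of $Y$ at the start, and put $\eta'=|y-X_0|\ge c\eta$. During
the phase, \eqref{eq:ode} reads
\[\dot Y_t=\varepsilon\sum_i\chi\Big(\frac{t-t_i}\tau\Big)F_t(Y_t)\zeta_i,\]
where the $d\times P$ matrix $F_t$ is defined by
\[F_t(y')\zeta=V_t(y')\big[\ns(\zeta\cdot\pi)(X_t)
-\ns(\zeta\cdot\pi)(\Phi_t(y'))\big].\]
We have $F_t(X_0)=0$, and $F$ is bounded in $C^{1/3}([0,1];C^1)$. Hence
\[|F_t(y)|\le C\eta',\qquad|F_t(y)-F_{t'}(y)|\le C\eta'|t-t'|^{1/3}.\]

Given a unit vector $e$, choose $t$ in the phase with $|V_t(y)^Te|\ge s^\nu$.
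Apply \eqref{eq:pi} to the points $X_t$ and $\Phi_t(y)$ and the vector
$(\nabla\Phi_t(y))^{-T}e$. We obtain $\zeta$ with $|\zeta|\le C/\eta'$ and
$|e\cdot F_t(y)\zeta|=|V_t(y)^Te|^2$. So $|F_t(y)^Te|\ge c\eta's^{2\nu}$.

Let $L$ be the differential of $(\zeta_i)\mapsto Y_{\rm end}$ at the origin.
Consider the columns of $L$ belonging to the interval $[t_i,t_i+\tau]$ that
contains $t$. Since $\tau^{1/3}\ll s^{2\nu}$, they give
\[|L^Te|\ge c\,\varepsilon\tau\eta's^{2\nu}=c\,\varepsilon\eta's^{9\nu}.\]
The matrix $L$ has at most $Cs^{-7\nu}$ columns, each of norm at most
$C\varepsilon\eta'$. By the Cauchy--Binet formula, some $d$ of them have
determinant at least $(c\varepsilon\eta's^{13\nu})^d$ in absolute value. Their
least singular value is therefore at least $c\varepsilon\eta's^{13\nu d}$.

For arbitrary coefficients in the cube we have $|Y_t-y|\le C\varepsilon\eta'$, and
the linearized flow is $\mathrm{Id}+O(\varepsilon)$. So each column of the
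differential differs from its value at the origin by at most
$C\varepsilon^2\eta'$. This is much smaller than $\varepsilon\eta's^{13\nu d}$.

Freeze all coordinates except the $d$ chosen ones. The remaining map is injective
on $[-1,1]^d$, with Jacobian at least $(c\eta's^{28\nu d})^d$. The change of
variables formula proves the lemma, since $J=30\nu d$.
\end{proof}

\subsection{Below the threshold}

\begin{prop}\label{prop:split}
If $n_0$ is large, there is a realization of $u$, with all its levels, for which
the following holds. Equation \eqref{eq:closed} with $\hat\alpha=-\ns u$ has two
solutions on $[0,1/2]$, with the same Brownian motion and the same uniformly
distributed initial point, which differ with positive probability.
\end{prop}

\begin{proof}
\emph{Step 1: a good event.} Let $S$ be the first time at which $X$ meets
$\overline U_1\cap\{\phi=0\}$. The quadratic variation of $\phi(X)$ grows at a
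rate $\asymp1$ in $U$, and $X_0$ is uniform. Hence there is $\Gamma_0$ with
\[4p:=\PP(S<1/4,\ \Gamma\le\Gamma_0)>0.\]
Let $\Omega_0\in\cG$ be the event that $S<1/4$, that $\Gamma\le\Gamma_0$, and that
for every $n\ge n_0$:
\begin{enumerate}[(i)]
\item property \eqref{eq:nondeg} holds at level $n$;
\item the window $[S+s_n,S+s_{n-1}]$ contains at least $n$ tested blocks of level
$n$.
\end{enumerate}
We claim that $\PP(\Omega_0)\ge3p$ for large $n_0$. Property (i) was treated
above, so we turn to (ii).

From time $S$ until $X$ leaves $U$, the process $\phi(X)$ is a Brownian motion
started at zero, up to an equivalent change of measure and a bi-Lipschitz change
of time. For every $\epsilon>0$, its local time at zero is
$(1/2-\epsilon)$-H\"older, and exceeds $t^{1/2+\epsilon}$ at time $S+t$ for all
small $t$. Its zeros in $[S,S+s_{n-1}]$ therefore meet at least
$c\,s_{n-1}^{1/2+\epsilon}s_n^{-1/2+\epsilon}$ intervals of the grid $s_n\Z$, with
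a random $c>0$. For small $\epsilon$ this is a negative power of $s_n$.

For large $n$ we can thus choose $n^4$ grid points $t$, at least $3s_n$ apart,
such that $[t,t+s_n]$ contains a zero and $[t,t+3s_n]$ lies in the window. The
marks are independent of $X$. Each chosen point starts a candidate with
probability at least $n^{-2}/2$, and these events are independent. By Chebyshev's
inequality and the Borel--Cantelli lemma, at least $n$ of them do so for all large
$n$.

For large $n$ these candidates satisfy the condition for being tested. Indeed, $X$
stays in $U_2$ during the window, and the oscillation of $\phi(X)$ over a slot is
$o(\theta)$.

Finally, the probability that $[S,S+s_j]$ meets a candidate of level $j$ for some
$j\ge n_0$ is at most $5\sum_{j\ge n_0}j^{-2}$. Outside this event all our
candidates are blocks, because the window of level $n$ lies in $[S,S+s_j]$ for
every $j<n$. This proves the claim.

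\emph{Step 2: cold blocks are rare.} For $n_0\le n\le n_1$, let $E_n(t)$ be the
event that some successful block of level $n$ has ended by time $t$. Let
$E_{n_1+1}(t)$ be the whole space. There are at most $1/s_n$ blocks of level $n$.
By Lemma \ref{lem:smooth}, on $\Omega_0$ we have
\begin{equation}\label{eq:dens}
\PP\big(E_n(t),\ X'_t\in dy\,\big|\,\cG\big)\le(k_ns_n^{J+2})^{-d}\,dy.
\end{equation}
For $n=n_1+1$ the same bound follows from the choice of $X'_0$ and the bound on
Jacobians in the proof of that lemma.

Use \eqref{eq:dens} at level $n+1$, and Lemma \ref{lem:lambda}(b) at level $n$
with $\eta=k/s$. Note that $\ell k/s\le\ell^R$. For $t\in h\Z$, on $\Omega_0$,
\begin{align*}
\PP\big(E_{n+1}(t),\ t\text{ is cold}\,\big|\,\cG\big)
&\le C(ks^{J+2})^{-d(1+\gamma)}(k/s)^{d-1}\ell^R\,\mathbf 1_\Lambda(X_t)\\
&\le C\ell^{\kappa-dR\gamma}s^{-d(2J+5)}\,\mathbf 1_\Lambda(X_t).
\end{align*}
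As in Step 1 of Lemma \ref{lem:kick}, the mean number of $t\in h\Z\cap[0,1/2]$
with $X_t\in\Lambda$ is at most $C\theta/h=CH/\sqrt s$. A cold block contains at
least $sH$ cold times. By Markov's inequality and \eqref{eq:delta}, the event
\[\Omega_0\cap E_{n+1}(S+s_n)\cap
\{\text{a block of level $n$ after $S+s_n$ is cold}\}\]
has probability at most $C\ell_n^{\kappa/2}$.

\emph{Step 3: passing through the levels.} Apply Lemma \ref{lem:kick} successively
to the first $n$ tested blocks of level $n$ that lie after $S+s_n$. The
probability that they exist and that none is successful or cold is at most
$(1-c_1)^n$. On $\Omega_0$ these blocks end by time $S+s_{n-1}$. With Step 2 we get
\[\PP\big(\Omega_0\cap E_{n+1}(S+s_n)\setminus E_n(S+s_{n-1})\big)
\le(1-c_1)^n+C\ell_n^{\kappa/2}.\]
Take $n_0$ so large that these bounds sum to at most $p$ over $n\ge n_0$, and that
$s_{n_0-1}<1/4$. Then $\PP(\Omega_0\cap E_{n_0}(1/2))\ge2p$. By \eqref{eq:dens} at
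level $n_0$, there is $\eta_*>0$, independent of $n_1$, such that
\begin{equation}\label{eq:sep}
\PP\big(|X_{1/2}-X'_{1/2}|\ge\eta_*\big)\ge p.
\end{equation}

\emph{Step 4: the limit.} By the reverse Fatou lemma, there are a realization of
$u$ and a sequence $n_1\to\infty$ along which the probability in \eqref{eq:sep},
conditioned on that realization, is at least $p/2$. Fix this realization.

The laws of $(B,X,X')$ are tight. The truncated feedbacks converge uniformly to
the continuous function $\hat\alpha$, and $X'_0-X_0\to0$. Any limit point
therefore solves \eqref{eq:pair} with feedback $\hat\alpha$ and $X_0'=X_0$, where
$B$ is a Brownian motion for the joint filtration. The event in \eqref{eq:sep} is
closed, so it has probability at least $p/2$ in the limit.

By Girsanov's theorem, $W=B-\int\hat\alpha(t,X_t)dt$ is a Brownian motion under an
equivalent measure, for which $X_0$ is still uniform. Under this measure $X$ and
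$X'$ are the required solutions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
Translate the function $u$ of Proposition \ref{prop:split} to the time interval
$[1/2,1]$, and extend it by zero to $[0,1/2]$. Define $f_0$ as in Lemma
\ref{lem:cost}. Each truncation of $u$ is a smooth solution of the
Hamilton--Jacobi--Bellman equation for the truncated cost, so it is given by
\eqref{eq:hopf}. By uniform convergence, $u$ is the value function for $f=f_0$ and
$g=0$.

Fix $x_0$. By Proposition \ref{prop:weak} there is a weak equilibrium, unique in
law. Run the uncontrolled diffusion from $x_0$ up to time $1/2$. By (M2) its law
at that time is equivalent to Lebesgue measure. Continue with the conditional law,
given the initial point, of the triple $(W,X,X')$ from Proposition
\ref{prop:split}. We obtain two solutions of \eqref{eq:closed} from $x_0$, with the
same Brownian motion, which differ with positive probability.

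Suppose that a strong equilibrium exists. By Proposition \ref{prop:weak} its state
solves \eqref{eq:closed}, and it is a measurable function of $W$. The law of
$(X,W)$ is the same for all solutions, so every solution is this same function of
its Brownian motion. This contradicts the previous paragraph.

Finally, let $F$ be a monotone coupling, and let $\bar\mu$ be the flow of the weak
equilibrium just found. Put
\[f_1(t,x)=f_0(t,x)-F(x,\bar\mu_t).\]
The game with $f=f_1+F$ is monotone, and its cost along $\bar\mu$ is $f_0$. So
$\bar\mu$ is the flow of its unique weak equilibrium. A strong equilibrium would
have the same flow, and would be a strong equilibrium for $f_0$. We have shown
that there is none.
\end{proof}

\section{Conclusions}\label{sec:conclude}

For real-analytic H\"ormander fields on the torus and a quadratic control cost,
Theorem \ref{thm:main} identifies the H\"older exponent of the running cost at
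which the weak and strong formulations separate, for initial points outside $N$.
Below that exponent the value function can be a classical solution along the
fields, and the equilibrium can be unique and Markovian, while the state is not a
function of the noise. The theorem does not decide the case $\beta=\beta_*$. Its
positive part does not cover initial points in $N$, and the costs in its negative
part depend on time.

\end{document}
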